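# Simplicial Depth and Halfspace Depth: A Short Proof of the Tight Bounds in the Plane

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider $n$ data points in general position in the plane, and a position that lies on no segment between two of them. Burr, Rafalin and Souvaine [4] gave tight bounds on the simplicial depth of such a position in terms of its halfspace depth $h$. We give a simpler proof. One double count writes the number of triangles containing a generic position as a sum of $h$ products, minus a constant depending only on $n$ and $h$. The two factors of each product are at least $h$ and add up to $n-1$, which gives both bounds at once. A single family of data sets attains both bounds, for every $n\ge 3$ and every possible $h$.

## 1 Introduction

Simplicial depth and halfspace depth both measure how central a point is in a data set. Neither determines the other, but in the plane the extreme values of the first, given the second, are known exactly. These bounds are the main result proved by Burr, Rafalin and Souvaine [4, Section 4]. This note proves them from the definitions, and no cited result is used in the proofs.

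Throughout, $\mathcal S$ is a set of $n\ge3$ *data points* in $\mathbb R^2$, no three collinear. As in [4], any other point of the plane is a *position*. Removing all segments between data points leaves open connected regions, the *cells*. A position is *generic* if it lies on no line through two data points. All triangles have their vertices in $\mathcal S$.

### 1.1 The Two Depth Functions

**Definition 1. Simplicial depth (Liu [7]):** Let $T(x)$ be the number of triangles containing $x$. The *simplicial depth* of $x$ is $SD(\mathcal S;x)=\binom n3^{-1}T(x)$.

The revised definition in [4] averages the counts of open and closed triangles. Inside a cell the two counts agree, so our results hold under either definition.

**Definition 2. Halfspace depth (Tukey [11]):** The *halfspace depth* of $x$ is the least number of data points in a closed halfplane with $x$ on its boundary.

### 1.2 Background

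The bounds of [4] state that a position in a cell with halfspace depth $h$ satisfies $Min(h)\le T(x)\le Max(h)$, where

$$Min(h)=-\frac{2h^3}{3}-h^2-\frac h3+\frac{nh^2}{2}+\frac{nh}{2},\qquad
Max(h)=\frac{h^3}{3}-\frac{nh^2}{2}+\frac{n^2h}{4}-\begin{cases}h/3,& n\text{ even},\\ h/12,& n\text{ odd}.\end{cases}\tag{1}$$

The use of large halfspace depth to force many triangles goes back to Boros and Füredi [2]. Wagner [12] proved a lower bound in $\mathbb R^d$, which for $d=2$ is $Min(h)$ up to $O(n^2)$. Bukh, Matoušek and Nivasch [3] showed that his bound is asymptotically sharp. Afshani, Sheehy and Stein [1] found the orders of magnitude of both bounds in every fixed dimension. Their extremal examples replace vertices by clusters, as ours do.

Several earlier counting arguments are close to ours.

- The classical formula for $T(x)$ subtracts from $\binom n3$ one binomial coefficient per data point [10]. It is the geometric form of the count of cyclic triples in a tournament [6]. The two cases in the proof of Lemma 1 come from this count.
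- The product in Lemma 1 appears in [1, Lemma 4.1], as an *approximation* to the number of triangles that contain $x$ and have a given vertex.
- Fabila-Monroy and Huemer [5, Section 3.1] use a similar sum of products to count the triangles that contain $x$ and have exactly one vertex above a line through $x$.
- For continuous planar distributions, Mendroš and Nagy [8] express simplicial depth as a one-dimensional integral. We claim no priority for continuous analogues of Lemma 1.

### 1.3 The Difficulty in the Earlier Proof

The classical formula has a term for each of the $n$ data points, and these terms cannot all be extreme together. The proof in [4] therefore has to study how they constrain each other. It sorts the lines from $x$ to the data points by angle and shows that consecutive lines split the data almost identically. It deduces that every intermediate split occurs, optimizes the remaining $2h$ terms, and evaluates the resulting sums separately for even and odd $n$. Pilz, Welzl and Wettstein [9, Lemma 1] describe the possible splits completely, also by rotating a line through a half turn.

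We sum only over the $h$ data points of one halfplane. These terms *can* all be extreme together, so it is enough to bound each one separately. The sweep, the intermediate value argument, the summations and the separate parity cases are then unnecessary.

## 2 A Halfplane Formula

Let $x$ be generic. For a data point $P$, let $a(P)$ and $b(P)$ be the numbers of data points strictly on the two sides of the line $xP$. Thus $a(P)+b(P)=n-1$. Put

$$c(k)=\binom k2(n-k)+\binom k3 .$$

This is the number of triangles with at least two vertices in a given set of $k$ data points.

**Lemma 1.** Let $x$ be generic, and let $\ell$ be a line through $x$ containing no data point. Let $H$ be one of the open halfplanes bounded by $\ell$, and let $k=|\mathcal S\cap H|$. Then

$$\sum_{P\in\mathcal S\cap H}a(P)\,b(P)=T(x)+c(k).$$

*Proof.* Call a vertex $P$ of a triangle *splitting* if the line $xP$ separates the other two vertices. The point $P$ is a splitting vertex of exactly $a(P)b(P)$ triangles. The left side therefore counts each triangle once for each of its splitting vertices in $H$.

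Suppose that a triangle contains $x$. Then all three vertices are splitting. Since $\ell$ crosses the interior of the triangle, one or two vertices lie in $H$. The triangle is counted twice if two vertices lie in $H$, and once otherwise.

Suppose that a triangle does not contain $x$. Seen from $x$, it spans an angle smaller than $\pi$, and only its middle vertex is splitting. This vertex is on the same side of $\ell$ as the majority of the three. Indeed, if the two outer vertices are on the same side, then so is the middle one, and if they are on opposite sides, then the middle one decides the majority. The triangle is counted once if at least two vertices lie in $H$, and not at all otherwise.

In both cases, a triangle is counted once for containing $x$ and once for having at least two vertices in $H$. The total is $T(x)+c(k)$. $\square$

## 3 Bounds on Depth

**Theorem 1.** Let $\mathcal S$ be a set of $n\ge 3$ points in general position in the plane, and let $x$ be a position in a cell, with halfspace depth $h$. Then $h\le (n-1)/2$ and

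$$h^2(n-1-h)-c(h)\;\le\;T(x)\;\le\;h\left\lfloor\frac{(n-1)^2}{4}\right\rfloor-c(h).\tag{2}$$

Substituting $c(h)=\frac{n(h^2-h)}{2}-\frac{h^3-h}{3}$ shows that the two sides of (2) are exactly $Min(h)$ and $Max(h)$ of (1).

*Proof.* First let $x$ be generic, and let $P$ be a data point. A slight turn of the line $xP$ about $x$ puts $P$ on whichever side we choose, and no other data point changes sides. Hence $a(P)\ge h$ and $b(P)\ge h$. As $a(P)+b(P)=n-1$, we get $h\le(n-1)/2$ and

$$h(n-1-h)\le a(P)\,b(P)\le\left\lfloor\frac{(n-1)^2}{4}\right\rfloor.\tag{3}$$

Take a closed halfplane with $x$ on its boundary that contains exactly $h$ data points. No data point $P$ lies on its boundary, since it would then contain $a(P)+1$ or $b(P)+1$ data points. Summing (3) over its $h$ data points and applying Lemma 1 gives (2).

Now let $x$ be any position in a cell. Both depths are determined by which subsets of $\mathcal S$ have $x$ in their convex hull: $T(x)$ is the number of triples that do, and $n-h$ is the largest size of a subset that does not. The boundaries of these hulls lie on segments between data points, which the cell avoids. So we may move $x$ to a generic position in its cell without changing either depth. $\square$

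### 3.1 Tightness

**Proposition 1.** For all integers $n\ge3$ and $0\le h\le(n-1)/2$, each bound in (2) is attained by some set of $n$ points in general position and a generic position of halfspace depth $h$.

*Proof.* For $h=0$ both bounds are $0$, and any generic position outside the convex hull attains them.

For $h\ge1$, let $V_0,\dots,V_{2h}$ be the vertices, in order, of a regular $(2h+1)$-gon with center $x$. Choose integers $s,t\ge0$ with $s+t=n-2h-1$. On the circumscribed circle, add $s$ points very close to $V_0$ and $t$ points very close to $V_{h+1}$. No three of the $n$ points are collinear and no two are antipodal, so $x$ is generic.

Every closed halfplane with $x$ on its boundary contains at least $h$ vertices of the polygon. One such halfplane contains $V_1,\dots,V_h$ in its interior and no other data point. Hence $x$ has halfspace depth $h$.

For $1\le i\le h$, the line $xV_i$ has $h$ vertices of the polygon on each side, and it separates $V_0$ from $V_{h+1}$. Thus $a(V_i)b(V_i)=(h+s)(h+t)$, and Lemma 1 gives

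$$T(x)=h(h+s)(h+t)-c(h).$$

This is the lower bound when $t=0$, and the upper bound when $|s-t|\le1$. $\square$

### 3.2 Properties of the Bounds

The median search in [4] also uses the fact that the bounds increase with $h$.

**Corollary 1.** $Min(h)$ and $Max(h)$ are nondecreasing on the integers $0\le h\le n/2$.

*Proof.* Since $c(h)-c(h-1)=(h-1)(n-h)$, the expressions in (2) give

$$Min(h)-Min(h-1)=h(n-2h),\qquad Max(h)-Max(h-1)=\left\lfloor\frac{(n-2h+1)^2}{4}\right\rfloor .$$

Both differences are nonnegative for $1\le h\le n/2$. $\square$

The proof of Theorem 1 also identifies the cases of equality.

**Corollary 2.** Let $x$ be generic with halfspace depth $h$, and let $H$ be a closed halfplane with $x$ on its boundary that contains exactly $h$ data points. Then $T(x)=Min(h)$ if and only if $\min\{a(P),b(P)\}=h$ for every data point $P$ in $H$. Likewise, $T(x)=Max(h)$ if and only if $|a(P)-b(P)|\le1$ for every such $P$.

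*Proof.* Equality holds in (2) exactly when it holds on the same side of (3) for all $h$ terms. $\square$

The restriction to cells is also made in [4], and under the revised definition it cannot be dropped. A position in the relative interior of an edge of the convex hull has $h=1$. Its revised count of triangles is $(n-2)/2$, whereas $Min(1)=n-2$.

## 4 Open Problems

Lemma 1 relies on a planar fact: a triangle missing $x$ has a single middle vertex. We do not know whether a comparable count, restricted to one halfspace, gives Wagner's lower bound [12] in $\mathbb R^d$ for $d\ge3$.

## 5 Summary

In the plane, the simplicial depth of a generic position is determined by the splits at the data points of any one halfplane through it. For a halfplane that realizes the halfspace depth, bounding each split separately gives the bounds of Burr, Rafalin and Souvaine. The same formula shows that they are tight and describes when they are attained.
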